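# NOISE-FREE TRUSTWORTHY LEARNING ON FINITE DOMAINS UP TO THE SQUARE-ROOT THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distribution-Specific Indistinguishability (DiSI) seeks to resist data poisoning using no randomness but that of $n$ benign i.i.d. samples, against an adversary who sees the samples and then contributes $c$ points. Existing guarantees need gap conditions on the data distribution. We show what is possible without them, for risk minimization with a bounded loss on a finite domain $\mathcal X$.

Our main theorem turns any algorithm with a public random seed into a deterministic, order-invariant algorithm on the same $n$ samples. At constant accuracy slack, and for all distributions at once, the probability that the adversary can change the output and the probability of an inaccurate output each grow by at most $(c/\sqrt n)\,\mathrm{polylog}(n,\log|\mathcal X|)$. This is nearly optimal. A deterministic algorithm that tells two distributions apart can be flipped with probability $\Omega(\min\{1,c/\sqrt n\})$ on one of their mixtures, and a dependence on $\log\log|\mathcal X|$ is unavoidable.

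Consequently, every $(1,\delta)$-differentially private learner with $m$ samples and $\delta\le\Delta/(4m)$ has a deterministic, possibly inefficient, counterpart that satisfies DiSI with parameter $\Delta$. At constant slack it needs $O(mc/\Delta)+\tilde O(c^2/\Delta^2)$ samples. The main tool is an extractor that obtains unpredictable bits from an unordered sample in such a way that the adversary can rarely alter them.

## 1 INTRODUCTION

A model is protected against a few poisoned, sensitive or copyrighted records if it is the model that would have been trained without them. Guarantees of this kind usually come from Differential Privacy (DP) (Dwork et al., 2006), and hence from noise. Anonymous (2026) proposed to use the randomness of the benign data instead, and asked whether this can match the guarantees of DP. Three obstacles stand in the way of a general answer.

**(i) Unknown Distribution.** A deterministic learner has fixed decision boundaries, and the distribution may sit on many of them at once. It may also carry very little randomness.

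**(ii) Exposed Randomness.** The adversary reads the benign data before acting. Any bits derived from the data must remain exactly the same after the attack.

**(iii) Unordered Data.** The input is a union of benign and adversarial points, with no trustworthy order. The classical extractor for i.i.d. sources (von Neumann, 1951) uses nothing but the order.

### 1.1 Indistinguishability without Noise

DiSI requires the model trained on $\mathsf R\cup\mathsf A$ to be close in law to the model trained on the benign sample $\mathsf R$, however $\mathsf A$ is chosen from $\mathsf R$. Anonymous (2026) achieves this with thresholded votes on gradient coordinates. Their failure probability is exponentially small when the population gaps avoid the thresholds.

That condition must hold in every coordinate and iteration, and their illustration needs about $10^{14}$ calibration histograms per decision to certify it. This leaves open which tasks have a noise-free solution for *every* distribution, and at what cost.

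### 1.2 Seed-based Consistency Control

A public random seed removes all three obstacles, because a randomly placed boundary is unlikely to fall near a given distribution. Replicable algorithms work this way (Impagliazzo et al., 2022), and Bun et al. (2023) obtain them from DP algorithms at a near-quadratic cost in samples.

Fixing the seed does not give a noise-free guarantee, since every seed may be bad for some distribution. Under targeted poisoning, public randomness is known to be more powerful than determinism (Chornomaz et al., 2025). Hopkins & Moran (2025) argue that the randomness of the sample cannot replace internal randomness for DP or for replicability. We show that it can replace a public seed for exact robustness, up to about $\sqrt n$ corruptions.

### 1.3 Our Contributions

We assume finite data and output domains, and a loss that is Lipschitz in total variation. The notation $\tilde O$ hides powers of $\log n$, $\log\log|\mathcal X|$ and $\log V$. Here $V$ is the validation constant of Definition 2.2, which is $1$ for any bounded risk.

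i) **A consistency-robust extractor** (Theorem 3.2). An explicit polynomial-time map sends a sample either to an unpredictable key or to a short approximation of the distribution. With high probability, no $c$ insertions and deletions change its value.

ii) **Removing the seed** (Theorem 3.3). Once $n\ge\tilde O(c^2/(\gamma\Delta^2)+1/\gamma^2)$, every seeded algorithm has a deterministic version on the same sample. On each distribution it loses at most $\gamma$ in accuracy and $\Delta$ in confidence and consistency. Corollary 3.5 applies this to arbitrary DP learners.

iii) **Optimality** (Section 4). Consider any task on a convex class containing two distributions with no common solution. Up to constant slack and the hidden logarithms, its deterministic sample complexity is the larger of its seeded sample complexity and $c^2/\Delta^2$. We also show that the factor $1/\gamma$ and a dependence on $\log\log|\mathcal X|$ are needed in general.

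## 2 THEORETICAL FOUNDATION

### 2.1 Input Data Model

The data domain $\mathcal X$ and output domain $\mathcal O$ are finite, and $\ell=\lceil\log_2|\mathcal X|\rceil\ge1$. No bound depends on $|\mathcal O|$. Datasets are multisets, and
$$\mathrm{dist}(\mathsf X,\mathsf Y)=\max\{|\mathsf X\setminus\mathsf Y|,\ |\mathsf Y\setminus\mathsf X|\}.$$
The letter $C$ denotes a sufficiently large universal constant.

**Definition 2.1 (Contamination).** The reference $\mathsf R\sim\mathcal D^n$ consists of $n$ i.i.d. points. An adversary who knows $\mathcal D$, $\mathsf R$, the algorithm and any seed chooses $\mathsf X$ with $\mathrm{dist}(\mathsf X,\mathsf R)\le c$, where $c\ge1$ is an integer.

This includes the insertion adversary of Anonymous (2026). Our $n$ counts only the benign points.

**Definition 2.2 (Loss).** A *loss* is a function $L(\mathcal D,o)\in[0,1]$ with $|L(\mathcal D,o)-L(\mathcal D',o)|\le\mathsf{TV}(\mathcal D,\mathcal D')$. An integer $V\ge1$ is a *validation constant* if, for all $\mathcal D$, $o$ and $\nu$, the empirical distribution $\mathcal D_\nu$ of $\nu$ samples satisfies
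$$\mathbb E\,|L(\mathcal D_\nu,o)-L(\mathcal D,o)|\le\sqrt{V/\nu}.$$

The value $V=|\mathcal X|$ always works. The value $V=1$ works for every risk $\mathbb E_{x\sim\mathcal D}f(o,x)$ with $f\in[0,1]$, and for half the Euclidean error of mean estimation in the unit ball.

### 2.2 Consistency Robustness

**Definition 2.3 (Inconsistency rate).** A map $f$ is *stable at* $\mathsf R$ if $f(\mathsf X)=f(\mathsf R)$ whenever $\mathrm{dist}(\mathsf X,\mathsf R)\le c$. Its inconsistency rate is
$$\iota(f;\mathcal D)=\Pr_{\mathsf R\sim\mathcal D^n}[f\text{ is not stable at }\mathsf R].$$
A *seeded algorithm* $\mathsf B(\cdot\,;r)$ has a random seed $r$ independent of $\mathsf R$, and $\iota(\mathsf B;\mathcal D)=\mathbb E_r\,\iota(\mathsf B(\cdot\,;r);\mathcal D)$.

An algorithm is *$(\mathcal D,\Delta)$-DiSI against $c$ insertions* if the laws of $\mathsf{Alg}(\mathsf R\cup\mathsf A(\mathsf R))$ and $\mathsf{Alg}(\mathsf R)$ are within total variation $\Delta$ for every strategy with $|\mathsf A(\mathsf R)|\le c$. As Anonymous (2026) observes, $\iota\le\Delta$ is sufficient. For deterministic algorithms it is essentially necessary.

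**Lemma 2.4.** *For every deterministic $\mathsf{Alg}$ there is a deterministic $\mathsf{Alg}'$ with the following property. If $\mathsf{Alg}$ is $(\mathcal D,\Delta)$-DiSI against $2c$ insertions, then with probability at least $1-4\Delta$, $\mathsf{Alg}'$ is stable at $\mathsf R$ and $\mathsf{Alg}'(\mathsf R)=\mathsf{Alg}(\mathsf R)$.*

Up to constants, our upper and lower bounds on $\iota$ therefore apply to deterministic DiSI itself. All proofs are in Appendix B.

## 3 LEARNING FROM INPUT RANDOMNESS

**Standing assumption and notation.** Identify $\mathcal X$ with a subset of $\{0,\dots,2^\ell-1\}$, and let $\gamma,\Delta\in(0,\frac12]$. Given an entropy target $k$ and a large universal constant $C_1$, put
$$w=\lceil C_1k^{5/2}c/\Delta\rceil,\qquad t=4w^2,\qquad\Lambda=(6k+4)t.$$
For a dataset $\mathsf X$ with multiplicities $N_x$ and for $0\le z\le2^\ell$, define the prefix count and the *capped* prefix count
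$$P_{\mathsf X}(z)=\sum_{x<z}N_x,\qquad F_{\mathsf X}(z)=\min\Big\{\Lambda,\ \sum_{x<z}\min(N_x,t)\Big\}.$$
The adversary moves each of $N_x$, $P(z)$ and $F(z)$ by at most $c$.

**Intuition and roadmap.** A binomial count of size at least $t$ fluctuates by at least about $\sqrt t$. Rounding it to a grid of width $w$, with $c\ll w<\sqrt t$, gives a value that is unpredictable and rarely alterable. Thus $k$ disjoint, well-populated intervals would supply $k$ bits.

The difficulty is that the intervals must also be chosen stably, from the same sample and without a seed. Section 3.1 does this. If the intervals do not exist, the distribution is nearly supported on $O(k)$ points and can be learned outright. Section 3.2 shows that logarithmically many bits can replace a seed of any length. Section 3.3 applies the result to DP learners.

### 3.1 A Consistency-Robust Extractor

An exact quantile is unstable, so we look for a nearby cut point with a short binary expansion. Let $G_j$ be the multiples of $2^{\ell-j}$ in $[0,2^\ell]$. For a target $v$, define
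$$s_j=\min_{z\in G_j}|F_{\mathsf X}(z)-v|,\qquad u_j=\max\{z\in G_j:F_{\mathsf X}(z)<v\}.$$

**Algorithm 1** $\mathsf{Cut}(\mathsf X,v)$

Binary search over $j\in\{1,\dots,\ell\}$. At pivot $j$:

1. If $s_{j-1}\le3t/2$, continue among the smaller $j$.
2. Otherwise, if $s_j>5t/2$, continue among the larger $j$.
3. Otherwise, return the first $z$ among $u_{j-1},\ u_{j-1}+2^{\ell-j},\ u_{j-1}+2^{\ell-j+1}$ with $|F_{\mathsf X}(z)-v|\le5t/2$.

**Algorithm 2** Extractor $\Psi(\mathsf X)$

1. If $F_{\mathsf X}(2^\ell)\ge(6k+\frac72)t$, call $\mathsf X$ *spread*. Compute $z_i=\mathsf{Cut}(\mathsf X,6it)$ for $i=1,\dots,k$, and return the **key** $\big(z_i,\lfloor P_{\mathsf X}(z_i)/w\rfloor\big)_{i\le k}$.
2. Otherwise, return the **sketch** $\hat{\mathcal D}(x)\propto\lfloor\min(N_x,n-t)/t\rfloor$, a distribution on at most $6k+3$ points. If all weights vanish, return a fixed point mass.

Two design choices matter. First, the search uses two different thresholds, so runs on similar samples never turn in opposite directions. This leaves few possible cuts, as the next lemma shows.

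Second, every threshold on $F$ is an odd multiple of $t/2$. Capped atoms contribute multiples of $t$, so $F$ can be near a threshold only if many uncapped points contribute. Those points make it fluctuate.

**Lemma 3.1 (Few candidate cuts).** *Let $v=6it$ with $1\le i\le k$, and let $h=\lfloor\log_2\ell\rfloor+1$. On a spread dataset, $\mathsf{Cut}$ returns a point $z$ with $|F(z)-v|\le5t/2$.*

*Let $\mathcal G$ be a family of spread datasets whose functions $F$ are pairwise within $t/2$ in supremum norm. There is a set $Z$ of at most $6h$ points such that every $\mathsf R\in\mathcal G$ satisfies:*

*(a) $\mathsf{Cut}(\mathsf R,v)\in Z$.*

*(b) If $F_{\mathsf R}(z)$ is more than $c$ away from $v\pm3t/2$ and $v\pm5t/2$ for all $z\in Z$, then $\mathsf{Cut}(\mathsf X,v)=\mathsf{Cut}(\mathsf R,v)$ for every spread $\mathsf X$ within distance $c$ of $\mathsf R$.*

**Theorem 3.2 (Robust extraction).** *Suppose that $k\ge\log_2(n\ell)$ and*
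$$n\ \ge\ C\Big(\frac{k^6c^2}{\gamma\Delta^2}+\frac{k}{\gamma^2}\Big).\tag{1}$$
*Then, for every $\mathcal D$ and $\mathsf R\sim\mathcal D^n$:*

*(i) $\iota(\Psi;\mathcal D)\le\Delta$;*

*(ii) $\Pr[\Psi(\mathsf R)=\psi]\le2^{-k}$ for every key $\psi$;*

*(iii) $\Pr[\Psi(\mathsf R)\text{ is a sketch }\hat{\mathcal D}\text{ with }\mathsf{TV}(\hat{\mathcal D},\mathcal D)>\gamma]\le\Delta$.*

**Why not a fixed hash?** A fixed partition into few buckets has a bucket containing a large part of the domain. The uniform distribution on that part has no short sketch, yet its bucket counts are constant. The buckets must therefore depend on the data.

### 3.2 From the Extractor to the Trained Model

**Algorithm 3** Deterministic version of $\mathsf B$, with a fixed table $H$ from keys to seeds

1. If $\Psi(\mathsf X)$ is a key $\psi$, return $\mathsf B(\mathsf X;H(\psi))$.
2. If $\Psi(\mathsf X)$ is a sketch $\hat{\mathcal D}$, return the first minimizer of $L(\hat{\mathcal D},\cdot)$.

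**Theorem 3.3 (Removing the seed).** *Let $\mathsf B$ be any seeded algorithm and $L$ a loss with validation constant $V$. Suppose that (1) holds with $k=\lceil\log_2(Vn^5\ell)\rceil$. There is a deterministic algorithm $\mathsf{Alg}$, of the form of Algorithm 3, such that for every $\mathcal D$ and every $\alpha\in[0,1]$,*
$$\iota(\mathsf{Alg};\mathcal D)\le\iota(\mathsf B;\mathcal D)+\Delta,$$
$$\Pr\big[L(\mathcal D,\mathsf{Alg}(\mathsf R))>\alpha+\gamma\big]\le\Pr\big[L(\mathcal D,\mathsf B(\mathsf R;r))>\alpha\big]+\Delta.$$
*If the seed consists of $b$ uniform bits, then $H$ can be generated and evaluated in time $\mathrm{poly}(n,\ell,V,b)$. The generation is randomized and succeeds with probability at least $1-2^{-n}$.*

Unlike a seed, one table works for all distributions, including those chosen after the table is published. In terms of rates, determinism costs $O(k^3c/\sqrt{\gamma n})$ whenever $n\ge Ck/\gamma^2$. This does not depend on the model size or on the number of training steps.

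### 3.3 From Differential Privacy to DiSI

An algorithm $\mathsf M$ on $m$ samples is $(\epsilon,\delta)$-DP if $\Pr[\mathsf M(S)\in O]\le e^\epsilon\Pr[\mathsf M(S')\in O]+\delta$ for all $O$ and all $S,S'$ that differ in one entry. The next step combines known ideas, credited in Appendix A.

**Proposition 3.4.** *Let $\mathsf M$ be $(\epsilon,\delta)$-DP on $m$ samples, let $n\ge2m$, and put $\kappa=4e^\epsilon cm/n+m\delta$. There is a seeded $\mathsf B$ such that, for every $\mathcal D$, $\iota(\mathsf B;\mathcal D)\le\kappa$ and the law of $\mathsf B(\mathsf R;r)$ is within total variation $\kappa$ of that of $\mathsf M(S)$ with $S\sim\mathcal D^m$.*

Taking $\kappa\le\Delta/2$ and applying Theorem 3.3 with $\Delta/2$ answers the question of Anonymous (2026) in our setting.

**Corollary 3.5 (Private learners have noise-free counterparts).** *Let $L$, $V$ and $k$ be as in Theorem 3.3. Let $\mathsf M$ be $(1,\delta)$-DP on $m$ samples, with $\delta\le\Delta/(4m)$, and let*
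$$n\ \ge\ C\Big(\frac{mc}{\Delta}+\frac{k^6c^2}{\gamma\Delta^2}+\frac k{\gamma^2}\Big).$$
*There is a deterministic, possibly inefficient, $\mathsf{Alg}$ such that for all $\mathcal D$ and $\alpha\in[0,1]$, we have $\iota(\mathsf{Alg};\mathcal D)\le\Delta$ and*
$$\Pr\big[L(\mathcal D,\mathsf{Alg}(\mathsf R))>\alpha+\gamma\big]\le\Pr_{S\sim\mathcal D^m}\big[L(\mathcal D,\mathsf M(S))>\alpha\big]+\Delta.$$

For constant $c$, $\gamma$ and $\Delta$, this is $O(m)+\mathrm{polylog}(m,V,\log|\mathcal X|)$ samples.

## 4 OPTIMALITY AND APPLICATIONS

### 4.1 Lower Bounds

The first bound is a form of the classical $\sqrt n$ barrier from concentration of measure.

**Proposition 4.1.** *Let $\mathsf{Alg}$ be deterministic, and suppose that $\Pr_{\mathcal D_0}[\mathsf{Alg}(\mathsf R)\in O]\ge\frac12\ge\Pr_{\mathcal D_1}[\mathsf{Alg}(\mathsf R)\in O]$ for some $O\subseteq\mathcal O$. Then some mixture $\mathcal D$ of $\mathcal D_0$ and $\mathcal D_1$ has*
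$$\iota(\mathsf{Alg};\mathcal D)\ge\tfrac1{16}\min\{1,\ c/(C\sqrt n)\}.$$

By Theorem 3.3, this is essentially the only cost of determinism. Fix a loss, a budget $c$ and a class $\mathcal P$ of distributions. Let $n_{\rm det}(\alpha,\beta,\Delta)$ be the least $n$ at which some deterministic algorithm has $\Pr[L>\alpha]\le\beta$ and $\iota\le\Delta$ throughout $\mathcal P$. Define $n_{\rm seed}$ likewise for seeded algorithms.

**Corollary 4.2 (The square-root threshold).** *For every loss and class,*
$$n_{\rm det}(\alpha+\gamma,\beta+\Delta,2\Delta)\le\max\Big\{n_{\rm seed}(\alpha,\beta,\Delta),\ \tilde O\Big(\frac{c^2}{\gamma\Delta^2}+\frac1{\gamma^2}\Big)\Big\}.$$
*Suppose that $\mathcal P$ is convex and contains two distributions with no common output of loss at most $\alpha$. If $\beta\le\frac12$ and $\Delta<\frac1{16}$, then*
$$n_{\rm det}(\alpha,\beta,\Delta)\ge\max\Big\{n_{\rm seed}(\alpha,\beta,\Delta),\ \frac{c^2}{C\Delta^2}\Big\}.$$

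**Theorem 4.3 (The remaining parameters).** *Let $\mathsf{Alg}$ be deterministic.*

*(a) Domain size. Let $\mathcal X=\{0,1\}^\ell$, $\mathcal O=[\ell]$ and $L(\mathcal D,o)=\mathbb E\,x_o$. Let $\mathcal P$ consist of the $\mathcal D$ with $\sum_oL(\mathcal D,o)\le\ell/100$. Suppose that $c\ge2$, and that $\Pr[L>\frac12]\le\frac14$ and $\iota\le\Delta\le\frac14$ throughout $\mathcal P$. Then $n\ge c^2\ln(\ell/50)/(18\Delta)$.*

*(b) Slack. Suppose that $\mathsf{Alg}$ estimates the bias of every coin to within $\gamma\le\frac13$ with probability at least $\frac23$. Then some coin has $\iota\ge\frac1{20}\min\{1,c/\sqrt{\gamma n}\}$.*

*(c) Private sample size. For $\theta\in[0,1]^K$, let $\mathcal D_\theta$ produce a uniform $i\in[K]$ together with a $\mathrm{Bernoulli}(\theta_i)$ bit. Suppose that $\mathbb E\,\frac1K\|\mathsf{Alg}(\mathsf R)-\theta\|_1\le\frac18$ for all $\theta$. Then some $\theta$ has $\iota\ge\frac14\min\{1,cK/(8n)\}$.*

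In (a), a uniformly random output uses no data, has $\iota=0$, and has $\Pr[L>\frac1{10}]\le\frac1{10}$. So Theorem 3.3 must depend on $\log\log|\mathcal X|$. In (b), randomly shifted rounding needs only $O(1/\gamma^2+c/(\gamma\Delta))$ samples, so the term $c^2/(\gamma\Delta^2)$ is due to determinism. In (c), a Laplace histogram solves the task privately with $m=O(K)$, so the term $mc/\Delta$ in Corollary 3.5 is tight in general.

The converse of Corollary 3.5 is a standard application of propose-test-release (Dwork & Lei, 2009).

**Proposition 4.4.** *Let $\mathsf{Alg}$ be deterministic and $c\ge2+4\ln(1/\delta)/\epsilon$. There is an $(\epsilon,\delta)$-DP algorithm on $n$ samples that returns $\mathsf{Alg}(\mathsf R)$ with probability at least $1-\iota(\mathsf{Alg};\mathcal D)-\delta$, for every $\mathcal D$.*

Take $\gamma$ and $\Delta$ constant, $\delta\le\Delta/(4m)$, and $c$ a large multiple of $\log(1/\delta)$. Then deterministic DiSI and $(1,\delta)$-DP have the same sample complexity, up to the slack, a factor $\log(1/\delta)$ and an additive $\tilde O(c^2)$.

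### 4.2 Gradient Training, Mean Estimation, and Convex Learning

**Gradient training.** Run $T$ steps of gradient descent in dimension $d$, with coordinates clipped to $[-1,1]$. Round each averaged coordinate to a grid of width $q\le1$, shifted by a fresh random choice among at least $n$ equally spaced offsets.

The adversary moves an average by at most $2c/n$. Each decision on the reference trajectory is therefore vulnerable with probability $O(c/(nq))$. For any bounded risk and constant slack, Theorem 3.3 gives a deterministic learner of matching accuracy with
$$\iota\le O\Big(\frac{cdT}{nq}\Big)+\tilde O\Big(\frac c{\sqrt n}\Big)\quad\text{for every }\mathcal D.$$
It needs no gap condition or calibration, and $dT$ multiplies only the term of order $1/n$.

**Mean estimation and convex learning.** Fix small constants $\alpha$, $\beta$ and $\Delta\le\beta/2$. The Gaussian mechanism estimates a mean in the Euclidean unit ball with $m=\tilde O(\sqrt d)$ samples. The same size suffices for private Lipschitz convex learning on the unit ball (Bassily et al., 2019). After rounding outputs to a net, Corollary 3.5 solves both problems deterministically on finite domains with $\tilde O(c\sqrt d+c^2)$ samples.

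For mean estimation on $\{\pm d^{-1/2}\}^d$ with $c\ge C\log d$, this is tight up to logarithms. Indeed, for $\epsilon\le1$, an $(\epsilon,n^{-2})$-DP estimator with small constant expected squared error needs $n=\tilde\Omega(\sqrt d/\epsilon)$ (Bun et al., 2014; Kamath et al., 2019). Proposition 4.4 turns this into $\tilde\Omega(c\sqrt d)$, and Proposition 4.1 supplies $\Omega(c^2)$. Hence the source count of Anonymous (2026), which is logarithmic in $d$ under gap conditions, cannot extend to all distributions at this accuracy and budget.

## 5 LIMITATIONS AND FUTURE WORK

Our constants and the power $k^6$ are not optimized, and the bounds say nothing about systems with ten sources. We do not know whether the term $k/\gamma^2$ is needed, or the correct power of $\log\log|\mathcal X|$.

The extractor is efficient, but the table is generated at random, and the sketch branch must minimize the loss of a distribution on $O(k)$ points. The construction in Proposition 3.4 takes exponential time in general. Finally, our learner inherits the accuracy of the randomized algorithm that it simulates. We claim no gain in utility over that algorithm.

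## REFERENCES

Anonymous. Noise-free provable trustworthy machine learning via distribution-specific indistinguishability. Under review at ICLR 2027, 2026.

R. Bassily, V. Feldman, K. Talwar, and A. Thakurta. Private stochastic convex optimization with optimal rates. *NeurIPS*, 2019.

M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.

R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. *ASIACRYPT*, 2011.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.

M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

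Z. Chase, S. Moran, and A. Yehudayoff. Replicability and stability in learning. *FOCS*, 2023.

B. Chornomaz, Y. Koren, S. Moran, and T. Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. arXiv:2506.03075, 2025.

P. Dharangutte and A. Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950, 2026.

C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

S. Ghentiyala, P. Kamath, R. Kumar, and P. Manurangsi. Overcoming the randomness-utility trade-off in answering differentially private linear queries. arXiv:2609.02880, 2026.

L. H. Harper. Optimal numberings and isoperimetric problems on graphs. *Journal of Combinatorial Theory*, 1966.

M. Hopkins and S. Moran. The role of randomness in stability. arXiv:2502.08007, 2025.

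R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

V. Iverson, G. Kamath, A. Mouzakis, and A. Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860, 2026.

G. Kamath, J. Li, V. Singhal, and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

J. Kamp and D. Zuckerman. Deterministic extractors for bit-fixing sources and exposure-resilient cryptography. *SIAM Journal on Computing*, 2007.

S. Mahloujifar, D. Diochnos, and M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.

I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.

J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

L. Trevisan and S. Vadhan. Extracting randomness from samplable distributions. *FOCS*, 2000.

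J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 1951.

## A ADDITIONAL RELATED WORK AND COMPARISON

**Other models.** Noiseless privacy (Bhaskar et al., 2011) relies on the adversary's uncertainty about the data, whereas our adversary has none. Collective coin flipping and extractors for bit-fixing sources (Ben-Or & Linial, 1985; Kamp & Zuckerman, 2007) start from ordered, uniform bits. Ghentiyala et al. (2026) answer linear queries privately with logarithmically many random bits. Iverson et al. (2026) bound how far the same kind of adversary can move a Gaussian mean estimate, while we require that the output not move.

Secret coins are more powerful than public seeds. Any learner run on a secret random subsample of size $m$ is DiSI with $\Delta=cm/n$. Theorem 3.3 does not simulate that guarantee.

**Sources of the techniques.** Searching over prefix lengths comes from private interior-point algorithms (Bun et al., 2015). The random table follows Newman (1991) and Trevisan & Vadhan (2000).

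Proposition 3.4 rests on the fact that a DP algorithm retains common output mass under all small deletions, which Dharangutte & Sanyal (2026) prove for PAC learners. We combine it with correlated sampling, as used by Bun et al. (2023), and with the intersection argument of Steinhardt et al. (2018).

Proposition 4.1 is in the spirit of Mahloujifar et al. (2019). The fixed-point argument for Theorem 4.3(a) is inspired by Chase et al. (2023). To our knowledge, Theorems 3.2 and 3.3, their corollaries and Theorem 4.3(a) are new.

## B PROOFS

### B.1 Proof of Lemma 2.4

Call a dataset $\mathsf R$ of size $n$ *safe* if no insertion of at most $2c$ points changes $\mathsf{Alg}(\mathsf R)$. Let $p=\Pr[\mathsf R\text{ is unsafe}]$, and fix a successful insertion $\mathsf A(\mathsf R)$ for each unsafe $\mathsf R$.

For a uniformly random $O\subseteq\mathcal O$, the event that $\mathsf R$ is unsafe, $\mathsf{Alg}(\mathsf R)\in O$ and $\mathsf{Alg}(\mathsf R\cup\mathsf A(\mathsf R))\notin O$ has probability $p/4$. Fix an $O$ that achieves at least this. An adversary who inserts only on this event lowers the probability of $O$ by at least $p/4$. Hence $p\le4\Delta$.

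Let $\mathsf{Alg}'(\mathsf X)=\mathsf{Alg}(\mathsf R)$ if some safe $\mathsf R$ is within distance $c$ of $\mathsf X$, and let it be a fixed output otherwise. Two such datasets $\mathsf R$ have a common superset, reached from each by at most $2c$ insertions, so their outputs agree. Thus $\mathsf{Alg}'$ is well defined. At every safe dataset it is stable and equals $\mathsf{Alg}$. ∎

### B.2 Proof of Lemma 3.1

The sequence $s_j$ is non-increasing. On a spread dataset $s_0\ge7t/2$, and $s_\ell\le t/2$ because $F$ has jumps of at most $t$. Let $j^\circ$ be the first index with $s_j\le5t/2$. Neither move of the search discards $j^\circ$, so the search stops within $h$ pivots.

By monotonicity of $F$, the minimum $s_j$ is attained at $u_j$ or $u_j+2^{\ell-j}$. Both are among the three points in step 3, so a valid point is returned.

Now take $\mathsf R,\mathsf Y\in\mathcal G$, so that $|s_j(\mathsf R)-s_j(\mathsf Y)|\le t/2$ for all $j$. If $\mathsf R$ moves down at pivot $j$, then $s_j(\mathsf Y)\le s_{j-1}(\mathsf Y)\le2t$, and $\mathsf Y$ does not move up. Hence all searches from $\mathcal G$ follow initial segments of a single path. Let $I$ contain $j$ and $j-1$ for each pivot $j$ on this path. Then $|I|\le2h$.

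Suppose that $j\in I$ and some $\mathsf R\in\mathcal G$ has $s_j(\mathsf R)>t/2$. Then $j<\ell$, and all members of $\mathcal G$ have the same $u_j$. For each such $j$, put $u_j$, $u_j+2^{\ell-j}$ and their midpoint into $Z$. A search that stops at $j$ has $s_{j-1}>3t/2$, so its three candidates lie in $Z$. This proves (a).

For (b), let $j\in I$. Either $s_j(\mathsf R)\le t/2$, or $s_j(\mathsf R)$ is attained in $Z$. In both cases $s_j(\mathsf R)$ is more than $c$ away from $3t/2$ and $5t/2$. Since $|s_j(\mathsf X)-s_j(\mathsf R)|\le c$, the two searches make the same moves and stop at the same $j$. There $s_{j-1}(\mathsf R)>c$, so $u_{j-1}$ agrees. The three final comparisons agree by hypothesis. ∎

### B.3 Proof of Theorem 3.2

We choose $C_1$ first and then $C$. The hypotheses give
$$h\le k,\qquad c\le t/4,\qquad n\ge8\Lambda/\gamma,\qquad2^{-k}\le1/n\le\Delta/4.$$

**Lemma B.1.** *Let $Q\sim\mathrm{Bin}(n',p)$ and $s\ge1$. Each integer in $[s,n'-s]$ has probability at most $1/\sqrt s$. A set of such integers that are pairwise at least $a$ apart has probability at most $1/a+2/\sqrt s$.*

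*Proof.* The probability of $j$ is largest at $p=j/n'$, where Stirling's formula bounds it by $\sqrt{n'/(2\pi j(n'-j))}$. For the second claim, at most two of the integers are at distance less than $a$ from the mode. By unimodality, each of the others has probability at most the average over the $a$ consecutive values leading from it toward the mode. These blocks are disjoint. ∎

Fix $\mathcal D$. Let $J=\{x:n\mathcal D(x)\ge t/4\}$ and $\bar F(z)=\mathbb E\,F_{\mathsf R}(z)$. Call $\mathsf R$ *typical* if:

- (T1) $n\mathcal D(x)/2\le N_x\le2n\mathcal D(x)$ for $x\in J$, and $N_x\le t/2$ for $x\notin J$;
- (T2) $|F_{\mathsf R}(z)-\bar F(z)|\le t/4$ for all $z$.

**Lemma B.2.** *$\mathsf R$ is typical with probability at least $1-\Delta/4$.*

*Proof.* We have $|J|\le n$. By Chernoff's bounds, each $x\in J$ violates (T1) with probability at most $2e^{-t/32}$. For $x\notin J$,
$$\Pr[N_x>t/2]\le n\mathcal D(x)\Pr[\mathrm{Bin}(n-1,\mathcal D(x))\ge t/2]\le n\mathcal D(x)e^{-t/12}.$$
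So (T1) fails with probability at most $3ne^{-t/32}$.

Deleting one sample lowers $F_{\mathsf R}(z)$ by $0$ or $1$, and at most $\Lambda$ samples lower it. The Efron–Stein inequality (Boucheron et al., 2013) gives $\mathrm{Var}\,F_{\mathsf R}(z)\le\Lambda$.

Group the points $z$ into $O(k)$ intervals according to $\lfloor8\bar F(z)/t\rfloor$. By Chebyshev's inequality, $|F_{\mathsf R}-\bar F|\le t/8$ at all their endpoints, except with probability $O(k\Lambda/t^2)=O(k^2/t)$. Monotonicity then gives (T2). Since $t\ge4C_1^2k^5/\Delta^2$ and $n\le2^k$, the two failure probabilities sum to at most $\Delta/4$. ∎

**Lemma B.3.** *For every $z$ and every integer $y<\Lambda$ with $y\bmod t\ge t/4$,*
$$\Pr[\mathsf R\text{ is typical and }F_{\mathsf R}(z)=y]\le8\sqrt\Lambda/t=O(\sqrt k/w).$$

*Proof.* Let $U=\{x<z:n\mathcal D(x)\le2t\}$, and let $b$ be the number of other points below $z$. Put $y'=y-bt$ and $Q=\sum_{x\in U}N_x$. By (T1), those $b$ points have $N_x\ge t$, and the points of $U$ have $N_x\le4t$. The event therefore implies
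$$\sum_{x\in U}\min(N_x,t)=y'\qquad\text{and}\qquad1\le Q\le4\Lambda\le n/2.$$

Take an i.i.d. sequence from $\mathcal D(\cdot\mid U)$. Let $f_j$ be the sum of the multiplicities, each capped at $t$, among its first $j$ terms. If $f_j=y'$, then at least $y'\bmod t\ge t/4$ of these terms lie at atoms of multiplicity below $t$. By exchangeability,
$$\Pr[f_{j-1}<f_j=y']\ge\frac t{4j}\Pr[f_j=y'].$$
The events on the left are disjoint, so $\sum_j\Pr[f_j=y']/j\le4/t$. Using Lemma B.1, the probability in question is at most
$$\sum_{j=1}^{4\Lambda}\Pr[Q=j]\Pr[f_j=y']\le\sum_{j=1}^{4\Lambda}\sqrt j\cdot\frac{\Pr[f_j=y']}j\le\frac{8\sqrt\Lambda}t.\qquad∎$$

**Part (i).** By (T2), Lemma 3.1 applies to the family of typical spread datasets. It gives sets $Z_1,\dots,Z_k$ that depend only on $\mathcal D$. Consider three events for a typical $\mathsf R$.

1. $F_{\mathsf R}(2^\ell)$ is within $c$ of $(6k+\frac72)t$, or some $z\in Z_i$ has $F_{\mathsf R}(z)$ within $c$ of $6it\pm3t/2$ or $6it\pm5t/2$. This involves $O(k^2c)$ pairs $(z,y)$, each covered by Lemma B.3. The probability is $O(k^{5/2}c/w)$.

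2. Some $z\in\bigcup_iZ_i$ has $P_{\mathsf R}(z)\in[t,n-t]$ within $c$ of a multiple of $w$. Applying Lemma B.1 to each of the $2c+1$ residues gives probability $O(k^2c/w)$.

3. $\mathsf R$ is not spread, and some $x\in J$ has $N_x$ within $c$ of a multiple of $t$ in $[t,n-t]$. If a typical dataset that is not spread exists, then (T1) gives $|J|\,t/8\le\Lambda$, so $|J|\le80k$. By Lemma B.1, the probability is $O(kc/w)$.

For large $C_1$, these probabilities sum to at most $\Delta/2$. Suppose that $\mathsf R$ is typical and none of the events occurs. Every $\mathsf X$ within distance $c$ then takes the same branch as $\mathsf R$.

In the key branch, the cuts agree by Lemma 3.1(b). Set $z_0=0$ and $z_{k+1}=2^\ell$. Since $|F_{\mathsf R}(z_i)-6it|\le5t/2$ for $1\le i\le k$, every spread $\mathsf R$ satisfies
$$P_{\mathsf R}(z_{i+1})-P_{\mathsf R}(z_i)\ge F_{\mathsf R}(z_{i+1})-F_{\mathsf R}(z_i)\ge t\qquad(0\le i\le k).\tag{2}$$
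Thus $z_i\in Z_i$ and $P_{\mathsf R}(z_i)\in[t,n-t]$ for $1\le i\le k$. Event 2 did not occur, so the rounded counts agree.

In the sketch branch, the weight of $x$ is the number of multiples of $t$ in $[t,n-t]$ that are at most $N_x$. It is unchanged for $x\in J$ because event 3 did not occur. It stays zero for $x\notin J$ by (T1).

**Part (ii).** A key fixes $z_1<\dots<z_k$ and confines each $P_{\mathsf R}(z_i)$ to $w$ values. Given the earlier prefix counts, $P_{\mathsf R}(z_i)-P_{\mathsf R}(z_{i-1})$ is binomial with $n'=n-P_{\mathsf R}(z_{i-1})$ trials. By (2), it must lie in $[t,n'-t]$. By Lemma B.1, each of these $k$ requirements has conditional probability at most $w/\sqrt t=\frac12$.

**Part (iii).** Let $\mathsf R$ be typical and not spread, with empirical distribution $\mathcal D_n$. Then $|J|\le80k$ and $\sum_x\min(N_x,t)<\Lambda$.

The sketch is the empirical distribution of the sub-multiset with multiplicities $t\lfloor\min(N_x,n-t)/t\rfloor$. This omits at most $\min(N_x,t)$ copies of each $x$, plus $t$ more for at most one $x$. Hence $\mathsf{TV}(\hat{\mathcal D},\mathcal D_n)\le(\Lambda+t)/n$. By (T1), at most $\Lambda$ samples lie outside $J$. Therefore
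$$\mathsf{TV}(\hat{\mathcal D},\mathcal D)\le\frac{2\Lambda+t}n+\max_{S\subseteq J}\big(\mathcal D_n(S)-\mathcal D(S)\big).$$
The first term is at most $\gamma/2$. By Hoeffding's inequality, the second exceeds $\gamma/2$ with probability at most $2^{80k}e^{-n\gamma^2/2}\le2^{-k}$. Lemma B.2 completes the proof. ∎

### B.4 Proof of Theorem 3.3

Use $\Psi$ with parameters $\gamma/2$ and $\Delta/4$. Put $\nu=Vn^4$ and $p=4\nu\ell$. Choose the entries of $H$ to be $p$-wise independent, each distributed as $r$.

Only datasets of size at most $2n$ matter, so keys have polynomial length. For $b$-bit seeds, we can take a random polynomial of degree below $p$ over a binary field large enough to hold keys and seeds, and truncate its values. This gives the stated running time.

**Step 1: empirical distributions.** Let $\mathcal D'$ be the empirical distribution of any $\nu$ points. A *test* $E(\mathsf R,r)$ is one of the following events:

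- $\mathsf B(\cdot\,;r)$ is not stable at $\mathsf R$;
- $L(\mathcal D',\mathsf B(\mathsf R;r))>a$, where $a\in[0,2]$ is a multiple of $\gamma/4$.

There are at most $n2^{\nu\ell}$ pairs $(\mathcal D',E)$. For each pair, consider
$$Y=\sum_{\text{keys }\psi}\ \Pr_{\mathsf R\sim\mathcal D'^n}\big[\Psi(\mathsf R)=\psi,\ E(\mathsf R,H(\psi))\big].$$
Then $\mathbb E_HY\le\Pr_{\mathsf R\sim\mathcal D'^n,\,r}[E]$. The term for $\psi$ depends only on $H(\psi)$ and lies in $[0,\pi_\psi]$, where $\pi_\psi=\Pr[\Psi(\mathsf R)=\psi]$. Theorem 3.2(ii) gives $\sum_\psi\pi_\psi^2\le2^{-k}$.

The $p$-th central moment of $Y$ is the same as under full independence. Integrating Hoeffding's tail bound shows that it is at most $(p2^{-k})^{p/2}$. Since $p2^{-k}\le4/n$,
$$\Pr_H[Y>\mathbb EY+\Delta/4]\le\Big(\frac{64}{n\Delta^2}\Big)^{p/2}\le2^{-p}.$$
By a union bound, with probability at least $1-2^{-n}$ the table satisfies
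$$\Pr_{\mathsf R\sim\mathcal D'^n}\big[\Psi(\mathsf R)\text{ is a key},\ E(\mathsf R,H(\Psi(\mathsf R)))\big]\le\Pr_{\mathsf R\sim\mathcal D'^n,\,r}[E(\mathsf R,r)]+\Delta/4\tag{3}$$
for all pairs. Fix such a table. The argument does not require the key to be independent of the sample.

**Step 2: a coupling.** Fix any $\mathcal D$. Draw $\nu$ points from it, let $\mathcal D'$ be their empirical distribution, and draw $\mathsf R\sim\mathcal D'^n$ by sampling $n$ indices.

The indices are distinct except with probability $n^2/\nu\le n^{-2}$. In that case $\mathsf R\sim\mathcal D^n$, and the other $\nu-n$ points are independent of it. For any output $o$ computed from $\mathsf R$ and independent randomness, Definition 2.2 then gives
$$\mathbb E\,|L(\mathcal D',o)-L(\mathcal D,o)|\le\frac n\nu+\sqrt{\frac V{\nu-n}}\le\frac2{n^2}.$$
Put $\zeta=9/(\gamma n^2)\le\Delta/8$. By Markov's inequality, except with probability $\zeta$, the sample $\mathsf R$ coincides with a sample from $\mathcal D^n$ and the two losses differ by at most $\gamma/4$.

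**Step 3: consistency.** Average (3) for the stability test over $\mathcal D'$, and apply Step 2 to both sides. Under $\mathcal D^n$, the probability of obtaining a key whose seed is unstable at $\mathsf R$ is at most $\iota(\mathsf B;\mathcal D)+\Delta/4+2\zeta$. Outside this event, $\mathsf{Alg}$ is stable wherever $\Psi$ is. Adding $\iota(\Psi;\mathcal D)\le\Delta/4$ proves the first claim.

**Step 4: accuracy.** We may assume $\alpha\ge\min_oL(\mathcal D,o)$, since otherwise the claimed bound exceeds $1$. Choose a multiple $a$ of $\gamma/4$ in $[\alpha+\gamma/4,\alpha+\gamma/2]$. Applying Step 2, then (3), then Step 2 again,
$$\begin{aligned}\Pr_{\mathcal D}\big[\text{key},\ L(\mathcal D,\mathsf{Alg})>\alpha+\gamma\big]&\le\mathbb E_{\mathcal D'}\Pr_{\mathcal D'}\big[\text{key},\ L(\mathcal D',\mathsf{Alg})>a\big]+\zeta\\&\le\mathbb E_{\mathcal D'}\Pr_{\mathcal D',r}\big[L(\mathcal D',\mathsf B)>a\big]+\Delta/4+\zeta\\&\le\Pr_{\mathcal D,r}\big[L(\mathcal D,\mathsf B)>\alpha\big]+\Delta/4+2\zeta.\end{aligned}$$
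A sketch within $\gamma/2$ of $\mathcal D$ yields loss at most $\min_oL(\mathcal D,o)+\gamma\le\alpha+\gamma$. All other sketches have total probability at most $\Delta/4$. ∎

### B.5 Proof of Proposition 3.4

By permuting its input at random, we may assume that $\mathsf M$ is symmetric. Treating repeated points as distinct, define
$$W_{\mathsf Y}(o)=\sum_{S\subseteq\mathsf Y,\ |S|=m}\Pr[\mathsf M(S)=o].$$
The seed consists of independent standard exponential variables $(r_o)_{o\in\mathcal O}$. The *winner* of $\mathsf Y$ is the first maximizer of $W_{\mathsf Y}(o)/r_o$. Call $\mathsf Y$ *firm* if $|\mathsf Y|=n$ and no deletion of at most $2c$ points changes its winner.

Let $\mathsf B(\mathsf X;r)$ be the winner of any firm $\mathsf Y$ within distance $c$ of $\mathsf X$, and a fixed output if there is none. Two such datasets have the same winner as their intersection, so $\mathsf B$ is well defined. At a firm $\mathsf R$, it is stable and returns the winner.

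The winner of $\mathsf R$ is $o$ with probability $W_{\mathsf R}(o)/\binom nm$. Averaged over $\mathsf R$, this is the law of $\mathsf M(S)$. It remains to show that each $\mathsf R$ is firm with probability at least $1-\kappa$.

For $y\in S\subseteq\mathsf R$ and $y'\in\mathsf R\setminus S$, privacy gives
$$\Pr[\mathsf M(S)=o]\le e^\epsilon\Pr[\mathsf M(S-y+y')=o]+\xi_{S,y,y'}(o),$$
where $\xi_{S,y,y'}\ge0$ has total mass at most $\delta$. Average over $y'$ and sum over $S\ni y$. Each set that avoids $y$ arises $m$ times, so
$$\sum_{S\ni y}\Pr[\mathsf M(S)=o]\le\frac{e^\epsilon m}{n-m}W_{\mathsf R}(o)+\xi_y(o),\qquad\sum_o\xi_y(o)\le\delta\binom{n-1}{m-1},$$
with $\xi_y\ge0$. Let $W^-(o)=\min_{|T|\le2c}W_{\mathsf R\setminus T}(o)$. Then
$$W^-(o)\ge\Big(1-\frac{4e^\epsilon cm}n\Big)W_{\mathsf R}(o)-\sum_{y\in\mathsf R}\xi_y(o),$$
and hence $\sum_oW^-(o)\ge(1-\kappa)\binom nm$.

Deletions never increase a weight. So $\mathsf R$ is firm if some $o$ has $W^-(o)/r_o>W_{\mathsf R}(o')/r_{o'}$ for all $o'\ne o$. These events are disjoint. When $W^-(o)>0$, the event for $o$ has probability
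$$\frac{W^-(o)}{W^-(o)+\sum_{o'\ne o}W_{\mathsf R}(o')}\ge W^-(o)\Big/\binom nm.$$
Summing over $o$ completes the proof. ∎

### B.6 Proofs of Proposition 4.1 and Corollary 4.2

**Proposition 4.1.** We use a standard consequence of Harper (1966): a subset of $\{0,1\}^n$ of measure $\mu$ has outer vertex boundary of measure at least $\mu(1-\mu)/(C\sqrt n)$. Iterating, the points outside the set and within distance $c$ of it have measure at least
$$\tfrac12\,\mu(1-\mu)\min\{1,\ c/(C\sqrt n)\}.$$

By continuity, some mixture $\mathcal D$ has $\Pr[\mathsf{Alg}(\mathsf R)\in O]=\frac12$. Draw $2n$ independent points $x_i^0,x_i^1$ from $\mathcal D$. For $\sigma\in\{0,1\}^n$, let $\mathsf R_\sigma=\{x_i^{\sigma_i}\}_{i\le n}$, and let $\mu$ be the measure of $\{\sigma:\mathsf{Alg}(\mathsf R_\sigma)\in O\}$.

Complementary strings $\sigma$ and $\bar\sigma$ give independent samples. Hence
$$\tfrac14=\Pr[\mathsf{Alg}(\mathsf R_\sigma)\in O,\ \mathsf{Alg}(\mathsf R_{\bar\sigma})\notin O]\le\mathbb E\min(\mu,1-\mu)\le2\,\mathbb E\,\mu(1-\mu).$$
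Every $\sigma$ outside the set and within distance $c$ of it gives an unstable dataset. Taking expectations proves the claim. ∎

**Corollary 4.2.** For the lower bound, deterministic algorithms are a special case of seeded ones, and Proposition 4.1 applies with $O=\{o:L(\mathcal D_0,o)\le\alpha\}$.

The upper bound follows from Theorem 3.3 once we extend a seeded algorithm from $n_0$ samples to any $n\ge n_0$. Label the copies of each point $x$ as $(x,1),\dots,(x,N_x)$. Use the seed to rank all possible labels at random, and run the algorithm on the top $n_0$ labels present, or on all of them if there are fewer.

On $\mathsf R$, this selects an i.i.d. sample. When $\mathsf R$ becomes $\mathsf X$, either every label that leaves the selection was deleted, or the two selections have equal size and every label that enters was inserted. In both cases the selections are within distance $c$, so accuracy and consistency are preserved. ∎

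### B.7 Proof of Theorem 4.3

**(a)** Assume $\ell>50$. For $\theta\in[0,1]^\ell$, let $\pi_\theta$ be the output law under the product distribution with mean $\theta$. By Brouwer's theorem, some $\theta$ satisfies
$$\theta_o=\min\{1,\ \ell\pi_\theta(o)/100\}\quad\text{for all }o.$$
This distribution lies in $\mathcal P$. Every output of loss at most $\frac12$ is *light*, meaning $\pi_\theta(o)\le50/\ell$. So with probability at least $\frac12$, $\mathsf{Alg}$ is stable at $\mathsf R$ and its output is light.

Fix a light $o$, and let $S\subseteq\mathcal X^n$ be its preimage. Let $\rho$ be the Hamming distance to the complement of $S$, and put $g=\min\{c-1,(\rho-1)_+\}$. Write $\mathrm{Ent}\,f=\mathbb E[f\ln(f/\mathbb Ef)]$. Since $g$ vanishes outside $S$, Jensen's inequality gives
$$\mathrm{Ent}(g^2)\ge\mathbb E[g^2]\ln(\ell/50)\ge(c-1)^2\ln(\ell/50)\Pr[\mathsf R\in S,\text{ stable}].$$

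Fix all samples but one, and suppose that $g$ is not constant on the resulting line. Then $g$ takes two consecutive values there, and every point of the line has $1\le\rho\le c$. So the whole line lies in $S$ and is unstable. On this line, $\mathrm{Ent}(g^2)\le\mathrm{Var}(g^2)/\mathbb E[g^2]\le9/4$.

Under a product measure, entropy is at most the sum of the expected one-coordinate entropies (Boucheron et al., 2013). Therefore
$$\mathrm{Ent}(g^2)\le\tfrac94\,n\Pr[\mathsf R\in S,\text{ unstable}].$$
Summing over light outputs gives $\frac12(c-1)^2\ln(\ell/50)\le\frac94n\Delta$. Finally, $c-1\ge c/2$.

**(b)** Let $a(j)$ be the output on a sample with $j$ ones. Accuracy at bias $0$ gives $a(0)\le\gamma$. At bias $3\gamma$, the output is at least $2\gamma$ with probability at least $\frac23$, and $j\le6\gamma n$ with probability at least $\frac12$. Hence $a(j)\ne a(j-1)$ for some $1\le j\le6\gamma n$. All counts within $c-1$ of $j$ are unstable.

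At bias $j/n$, the count has mode $j$ and variance at most $j$. So one of the intervals $[j-2\sqrt j,j]$ and $[j,j+2\sqrt j]$ has probability at least $\frac38$. Unimodality gives $\iota\ge\frac38\min\{1,c/(3\sqrt j)\}$, which implies the claim.

**(c)** Draw $\theta$ and $i$ uniformly. Condition on all group sizes $n_1,\dots,n_K$, and on the number of ones in every group other than $i$. Then $\theta_i$ is uniform on $[0,1]$, and the number $j$ of ones in group $i$ is uniform on $\{0,\dots,n_i\}$.

If the output does not depend on $j$, its conditional expected error in coordinate $i$ is at least $\frac14$. So this happens with probability at most $\frac12$. Also $\Pr[n_i>4n/K]\le\frac14$. With probability at least $\frac14$, then, the output depends on $j$ and $1\le n_i\le4n/K$. In that case at least $\min\{c,n_i+1\}$ of the $n_i+1\le8n/K$ values of $j$ are unstable. ∎

### B.8 Proof of Proposition 4.4

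Let $\mathcal S$ be the set of size-$n$ datasets at which $\mathsf{Alg}$ is stable, and let $\rho(\mathsf X)$ be the distance to $\mathcal S$. Put $s=\lfloor(c-1)/2\rfloor\ge2\ln(1/\delta)/\epsilon$. If $\rho(\mathsf X)\le s$ and $\rho(\mathsf X)+\mathrm{Lap}(1/\epsilon)<s/2$, return the value of $\mathsf{Alg}$ at a nearest member of $\mathcal S$. Otherwise return a fixed output.

Consider two neighboring inputs.

- If both have $\rho\le s$, their nearest members are within $2s+1\le c$ of each other and give the same value. The output is then a post-processing of an $\epsilon$-DP Laplace test.
- If both have $\rho>s$, the outputs are equal.
- Otherwise the distances are $s$ and $s+1$. The first input passes the test with probability at most $e^{-\epsilon s/2}\le\delta$, and the second never does.

So the algorithm is $(\epsilon,\delta)$-DP. An input in $\mathcal S$ passes the test with probability at least $1-\delta$. ∎
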